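\documentclass[a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title[Sketched FEM without trace inequalities]{A short proof of the error bound for the sketched finite element method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the main theorem of Lung, Wu, Kamilis and Polydorides on the cost and accuracy of a finite element solver that projects the Galerkin equations onto a subspace and sketches them by row sampling. Its original proof imports the matrix Bernstein inequality, and with it Lieb's concavity theorem. We give a short self-contained proof with the same sample size, error bound and success probability. The argument is the scalar Chernoff calculation together with one observation: inside an expected product of independent matrices, the average over one matrix can be moved next to its first and last occurrences. No trace inequality, symmetrisation or matrix calculus is needed.
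\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When an elliptic equation has to be solved for a long stream of parameter fields, assembling and solving each finite element system in full can be too slow. Building on the leverage score sampling of Drineas and Mahoney \cite{DM}, Lung, Wu, Kamilis and Polydorides \cite{LWKP} project the system onto a subspace of dimension $\rho$ and estimate the reduced matrix from a random sample of rows. Their main result, Theorem 4.1 in \cite{LWKP}, specifies a sample size that meets a given error tolerance with probability above $0.999$. Its difficulty lies in showing that the sampled matrix is spectrally close to its mean, and this step is quoted there from Tropp's monograph \cite{TroppBook}.

Several proofs of such estimates are known, and each needs a device for handling matrices that do not commute. The one in \cite{TroppBook}, followed also in the recent survey \cite{TroppSurvey}, relies on Lieb's concavity theorem and the operator monotonicity of the logarithm. Ahlswede and Winter \cite{AW}, who introduced the use of Markov's inequality on the trace exponential, rely on the Golden--Thompson inequality, as does Oliveira \cite{Oliveira}. Mackey, Jordan, Chen, Farrell and Tropp \cite{MJCFT} avoid both theorems by combining exchangeable pairs, a mean value trace inequality and a differential inequality. Rudelson's approach \cite{Rudelson}, of which Tropp gives an elementary account in \cite{TroppElem}, symmetrises the sum, applies a matrix Khintchine inequality and then estimates the resulting random variance.

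Closer to our argument are those that expand a power of the sum into products. Boedihardjo \cite{Boedihardjo} compares each product with its scalar counterpart using the H\"older and Araki--Lieb--Thirring inequalities. His moments are uncentred, so they control the largest eigenvalue, whereas solving a linear system also requires the smallest. Haagerup and Thorbj{\o}rnsen \cite{HT} and Buchholz \cite{Buchholz} bound sums of products indexed by a pairing, and Bordenave and Collins \cite[Section 4]{BC} obtain such bounds by submultiplicativity of the norm on a larger space. More recently, Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} have derived matrix concentration bounds by passing to an equivalent operator on a Fock space and splitting it into creation and annihilation parts.

We share with these works the idea of bounding a product of operators on a larger space. Our contribution is to notice that the space of functions of the sample will do, and that conditional expectations then handle every pattern of repeated factors at once. The resulting bound does not depend on the order of the factors, so the exponential series can be summed exactly as for scalars. There are no pairings to count and no Fock space to construct. The concentration inequality we reach is not new; what we offer is its proof.

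Section \ref{sec:fem} recalls the finite element system. Section \ref{sec:sketch} describes the sketch and contains the whole probabilistic argument. In section \ref{sec:error} we state the algorithm, prove the theorem and deduce the bound on the total error, before closing with some remarks on the scope of the method.

\subsection{Notation}
We put $[m]=\{1,\dots,m\}$ and write $X_{(i)}$ for the $i$-th row of a matrix $X$. The symbol $\|\cdot\|$ stands for the norm of a Euclidean space and for the induced operator norm. For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semi-definite. A positive definite matrix $B$ has positive definite square root $B^{1/2}$ and condition number $\kappa(B)=\lambda_{\max}(B)/\lambda_{\min}(B)$. Logarithms are natural.

\section{Finite element preliminaries}\label{sec:fem}

The model is the equation $-\nabla\cdot p\nabla u=f$ with Dirichlet conditions on a bounded domain in $\R^d$, $d\in\{2,3\}$, where the parameter $p$ lies between two positive constants. Linear shape functions on a mesh with elements $\Omega_1,\dots,\Omega_k$ and $n$ interior nodes lead to a system
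\[
Au_{\mathrm{opt}}=b
\]
with a symmetric positive definite stiffness matrix $A\in\R^{n\times n}$.

\subsection{The factored stiffness matrix}
Let $z_l$ be the integral of $p$ over $\Omega_l$, and let $Z\in\R^{kd\times kd}$ be the diagonal matrix in which each $\sqrt{z_l}$ is repeated $d$ times. If $D\in\R^{kd\times n}$ lists the gradients of the shape functions element by element, then
\[
A=D^TZ^2D .
\]
An element has $d+1$ vertices, so each row of $D$ has at most four non-zero entries. We use nothing else about the discretisation.

\section{The sketched formulation}\label{sec:sketch}

Fix $\Psi\in\R^{n\times\rho}$ with orthonormal columns. The projected system and its solution are given by
\[
X=ZD\Psi,\qquad G=X^TX=\Psi^TA\Psi,\qquad r=G^{-1}\Psi^Tb .
\]
The matrix $XG^{-1/2}$ has orthonormal columns spanning the range of $X$, and its squared row norms
\[
\ell_i(X)=\|G^{-1/2}X_{(i)}^T\|^2
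\]
are the leverage scores of $X$. Let $q$ be a probability distribution on $[kd]$ such that, for some $\beta\in(0,1]$,
\begin{equation}\label{eq:q}
q_i\geq\beta\,\frac{\ell_i(X)}{\rho},\qquad i\in[kd].
\end{equation}
From independent draws $\mathbf{i}_1,\dots,\mathbf{i}_c$ with distribution $q$ one forms the sketch
\begin{equation}\label{eq:sketch}
\hat G=\frac1c\sum_{j=1}^c\frac{1}{q_{\mathbf{i}_j}}X_{(\mathbf{i}_j)}^TX_{(\mathbf{i}_j)} .
\end{equation}

We first normalise the summands. Set
\[
\alpha=\frac{\beta}{\rho},\qquad
v_j=\sqrt{\frac{\alpha}{q_{\mathbf{i}_j}}}\;G^{-1/2}X_{(\mathbf{i}_j)}^T,\qquad
H_j=v_jv_j^T-\alpha I,\qquad H=\sum_{j=1}^cH_j,
\]
so that the relative error of the sketch is
\[
F=G^{-1/2}\hat GG^{-1/2}-I=\frac{H}{c\alpha}.
\]
By \eqref{eq:q} we have $\|v_j\|\leq1$, and every row with $q_i=0$ vanishes, whence $\E[v_jv_j^T]=\alpha I$. The eigenvalues of $H_j$ lie in $[-\alpha,1-\alpha]$, and $\E[H_j^2]=\E[\|v_j\|^2v_jv_j^T]-\alpha^2I$. Therefore
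\begin{equation}\label{eq:H}
\E[H_j]=0,\qquad \|H_j\|\leq1,\qquad \E[H_j^2]\preceq\alpha I .
\end{equation}

The $m$-th moment of a scalar variable with these three properties is at most $a_m$ in absolute value, where
\[
a_0=1,\qquad a_1=0,\qquad a_m=\alpha\quad(m\geq2).
\]
For independent scalars such bounds multiply. The next lemma says that they still do for matrices, however the factors are interleaved.

\begin{lemma}\label{lem:word}
Let $w\in[c]^m$ be a sequence in which each $j\in[c]$ occurs $m_j$ times. Then
\[
\bigl\|\E[H_{w_1}\cdots H_{w_m}]\bigr\|\leq a_{m_1}\cdots a_{m_c}.
\]
\end{lemma}

\begin{proof}
Consider the finite-dimensional space of $\R^\rho$-valued functions of the draws, with inner product $\langle g,h\rangle=\E[g^Th]$. Multiplication by $H_j$ is a self-adjoint operator of norm at most $1$ on this space, which we also denote by $H_j$. Let $P_j$ be the orthogonal projection that averages over $\mathbf{i}_j$ with the other draws held fixed. For $i\neq j$ it commutes with $P_i$, and also with $H_i$, because $H_i$ does not involve $\mathbf{i}_j$. Since $P_jg$ is independent of $H_j$, \eqref{eq:H} gives
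\[
P_jH_jP_jg=\E[H_j]P_jg=0,\qquad
\|H_jP_jg\|^2=\langle P_jg,\E[H_j^2]P_jg\rangle\leq\alpha\|g\|^2 .
\]
Thus $H_jP_j$ and its adjoint $P_jH_j$ have norm at most $\sqrt\alpha$.

Regarding unit vectors $x,y\in\R^\rho$ as constant functions, we have
\[
y^T\E[H_{w_1}\cdots H_{w_m}]x=\langle y,H_{w_1}\cdots H_{w_m}x\rangle .
\]
For each $j$ that occurs in $w$, write $y=P_jy$ and $x=P_jx$, and commute these two projections inwards until they reach the leftmost and the rightmost $H_j$ respectively. For example,
\[
\langle y,H_1H_2H_1H_1H_2x\rangle
=\langle y,(P_1H_1)(P_2H_2)H_1(H_1P_1)(H_2P_2)x\rangle .
\]
If some $m_j=1$, the product now contains $P_jH_jP_j=0$. Otherwise each $j$ that occurs contributes the factors $P_jH_j$ and $H_jP_j$, each of norm at most $\sqrt\alpha$, and all other factors have norm at most $1$. Multiplying the norms and maximising over $x$ and $y$ proves the claim.
\end{proof}

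The order of the factors plays no further role, and we can carry out the usual Chernoff calculation, taking a trace at the end as in \cite{AW}.

\begin{proposition}\label{prop:tail}
If \eqref{eq:q} holds, then for every $\varepsilon\in(0,1)$
\[
\mathbb{P}\bigl(\|F\|\geq\varepsilon\bigr)\leq2\rho\exp\Bigl(-\frac{c\beta\varepsilon^2}{4\rho}\Bigr).
\]
\end{proposition}

\begin{proof}
Put $\theta=\varepsilon/2$ and expand
\[
e^{\pm\theta H}=\sum_{m\geq0}\frac{(\pm\theta)^m}{m!}\sum_{w\in[c]^m}H_{w_1}\cdots H_{w_m}.
\]
The expectation is a finite sum, so it may be taken term by term. Exactly $m!/(m_1!\cdots m_c!)$ sequences have multiplicities $m_1,\dots,m_c$, and Lemma \ref{lem:word} yields
\[
\bigl\|\E[e^{\pm\theta H}]\bigr\|
\leq\sum_{m_1,\dots,m_c\geq0}\;\prod_{j=1}^c\frac{a_{m_j}\theta^{m_j}}{m_j!}
=\Bigl(1+\alpha\sum_{m\geq2}\frac{\theta^m}{m!}\Bigr)^{c}
\leq e^{c\alpha\theta^2},
\]
where we used $\theta\leq1$ and $\sum_{m\geq2}1/m!<1$. The positive random variable $\operatorname{tr}(e^{\theta H}+e^{-\theta H})$ therefore has mean at most $2\rho e^{c\alpha\theta^2}$. When $\|F\|\geq\varepsilon$, some eigenvalue of $H$ has modulus at least $c\alpha\varepsilon$, and this variable is at least $e^{c\alpha\varepsilon\theta}$. By Markov's inequality, that event has probability at most
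\[
2\rho\, e^{c\alpha(\theta^2-\varepsilon\theta)}=2\rho\, e^{-c\alpha\varepsilon^2/4}.\qedhere
\]
\end{proof}

\section{Complexity and error bounds}\label{sec:error}

The solver of \cite{LWKP} prepares $D$, $\Psi$, $\Psi^Tb$ and $q$ offline. It takes $q$ proportional to the leverage scores for the constant field $p=1$, although only \eqref{eq:q} matters below. Each query is then answered as follows.

\begin{algo}[\cite{LWKP}]\label{alg}
Given a parameter vector $z$ and a sample size $c$:
\begin{enumerate}
\item Draw $\mathbf{i}_1,\dots,\mathbf{i}_c$ independently from $q$, and record the number of times $\nu_i$ that each sampled index $i$ appears.
\item Form the matrix $\hat X$ with one row $\sqrt{\nu_i/(cq_i)}\,Z_{ii}D_{(i)}\Psi$ for each distinct sampled index $i$.
\item Compute $\hat G=\hat X^T\hat X$ and return the solution $\hat r$ of $\hat G\hat r=\Psi^Tb$.
\end{enumerate}
\end{algo}

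This $\hat G$ is the sum \eqref{eq:sketch} with equal terms collected. The work for one query consists of
\begin{itemize}
\item $\mathcal{O}(c)$ operations to draw and count the indices, using an alias table \cite{Walker} and an array of counters, both set up offline;
\item $\mathcal{O}(c\rho)$ operations to form $\hat X$, as each of its rows combines at most four rows of $\Psi$;
\item $\mathcal{O}(c\rho^2)$ operations to form $\hat G$, and $\mathcal{O}(\rho^3)$ to solve the system.
\end{itemize}
We can now prove the main theorem. In its statement the sample size is rounded up to an integer, and the relative error is multiplied out so as to allow $r=0$.

\begin{theorem}[Theorem 4.1 in \cite{LWKP}]\label{thm:main}
Let $\varepsilon\in(0,1)$ and $\beta\in(0,1]$, suppose that $q$ satisfies \eqref{eq:q} for $X=ZD\Psi$, and take
\[
c=\bigl\lceil15\rho\log(15\rho)\beta^{-1}\varepsilon^{-2}\bigr\rceil .
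\]
Then Algorithm \ref{alg} uses $\mathcal{O}(\rho^3\log(15\rho)\beta^{-1}\varepsilon^{-2})$ operations. With probability greater than $0.999$, the matrix $\hat G$ is invertible and the output $\hat r$ approximates $r=G^{-1}\Psi^Tb$ with
\begin{equation}\label{eq:main}
\|\hat r-r\|\leq\sqrt{\kappa(G)}\,\frac{\varepsilon}{1-\varepsilon}\,\|r\| .
\end{equation}
\end{theorem}

\begin{proof}
As $c\geq\rho$, the costs listed above add up to $\mathcal{O}(c\rho^2)$, which is the stated count. By Proposition \ref{prop:tail},
\[
\mathbb{P}\bigl(\|F\|\geq\varepsilon\bigr)\leq2\rho\,(15\rho)^{-15/4}\leq2\cdot15^{-3}<0.001 .
\]
Suppose that $\|F\|<\varepsilon$. Then $\hat G=G^{1/2}(I+F)G^{1/2}$ is invertible, and the equation $\hat G\hat r=Gr$ rearranges to
\[
(I+F)\,G^{1/2}(\hat r-r)=-F\,G^{1/2}r .
\]
The norm of the left side is at least $(1-\varepsilon)\sqrt{\lambda_{\min}(G)}\,\|\hat r-r\|$, and that of the right side is at most $\varepsilon\sqrt{\lambda_{\max}(G)}\,\|r\|$. This gives \eqref{eq:main}.
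\end{proof}

It remains to compare $\Psi\hat r$ with the high-dimensional solution. C\'ea's orthogonality argument \cite{Cea} recovers Corollary 4.3 in \cite{LWKP}, with a slightly smaller last term.

\begin{corollary}
Let $\Pi=\Psi\Psi^T$ and assume that $\|u_{\mathrm{opt}}-\Pi u_{\mathrm{opt}}\|\leq\varepsilon_{\mathrm P}\|u_{\mathrm{opt}}\|$, where $u_{\mathrm{opt}}\neq0$. Under the hypotheses of Theorem \ref{thm:main}, with probability greater than $0.999$,
\[
\frac{\|u_{\mathrm{opt}}-\Psi\hat r\|}{\|u_{\mathrm{opt}}\|}
\leq\Bigl(1+\varepsilon_{\mathrm P}\sqrt{\kappa(A)}\Bigr)\sqrt{\kappa(G)}\,\frac{\varepsilon}{1-\varepsilon}
+\varepsilon_{\mathrm P}\sqrt{\kappa(A)} .
\]
\end{corollary}

\begin{proof}
Since $\Psi^TA(u_{\mathrm{opt}}-\Psi r)=0$, the two terms on the right of
\[
u_{\mathrm{opt}}-\Pi u_{\mathrm{opt}}=(u_{\mathrm{opt}}-\Psi r)+(\Psi r-\Pi u_{\mathrm{opt}})
\]
are orthogonal in the inner product defined by $A$. Neither is longer than their sum in the corresponding norm, so each has Euclidean norm at most $\varepsilon_{\mathrm P}\sqrt{\kappa(A)}\,\|u_{\mathrm{opt}}\|$. In particular,
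\[
\|r\|=\|\Psi r\|\leq\Bigl(1+\varepsilon_{\mathrm P}\sqrt{\kappa(A)}\Bigr)\|u_{\mathrm{opt}}\| .
\]
Now combine \eqref{eq:main} with $\|u_{\mathrm{opt}}-\Psi\hat r\|\leq\|u_{\mathrm{opt}}-\Psi r\|+\|r-\hat r\|$.
\end{proof}

\section{Conclusions}

We have proved the cost and error guarantee for the sketched finite element method, with its original constants, without appealing to a matrix concentration theorem. Non-commutativity is dealt with once, in Lemma \ref{lem:word}, by inserting projections and multiplying norms. The proofs of Lemma \ref{lem:word} and Proposition \ref{prop:tail} use only that the $H_j$ are independent symmetric matrices satisfying \eqref{eq:H}. For summands with different distributions the method leads to the variance parameter $\sum_j\|\E[H_j^2]\|$, as in \cite{AW}, whereas Lieb's theorem gives the sharper $\|\sum_j\E[H_j^2]\|$. The two coincide for identically distributed draws, which is why that theorem can be dispensed with here.

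\end{document}
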